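\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{\bf A Short Proof of the Oracle Properties of the Adaptive Fused LASSO in Grouped Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Ciuperca's oracle theorem for the adaptive fused group LASSO quantile estimator, for a fixed or divergent number of groups. As printed, the theorem is false: two conditions on successive groups are missing, and we show that neither can be omitted. The original assumptions on the errors, the design, the number of groups and the tuning parameters are unchanged. Selection consistency follows from one uniform estimate and convexity. Asymptotic normality follows from an exact orthogonality between the remainder terms of the score equation.
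\end{abstract}

\noindent{\bf Keywords:} quantile regression; adaptive fused LASSO; oracle properties; divergent dimension; integration by parts.

\section{Introduction}

When explanatory variables come in ordered groups, one wants to discard the irrelevant groups and to estimate the others as well as if they had been known in advance. Quantile regression \citep{KB} makes this possible without moment conditions on the errors. For this purpose, \citet{Ca} combined the quantile loss with the adaptive weights of \citet{Zou} and a group version of the fused penalty of \citet{Tib}. Her main result, Theorem 4.1, states that the estimator selects the right groups and that its linear contrasts are asymptotically Gaussian, even when the number $p$ of groups diverges.

The original proof is the only one we know. It takes its estimates of the loss from \citet{Cb}, and it obtains sparsity by a case analysis of the neighbours of a wrongly selected group. For normality, it expands the criterion with a remainder $o_\PP(p)$ and minimizes the leading terms. This locates the standardized estimator only to within $o_\PP(\sqrt p)$, whereas $o_\PP(1)$ is needed in the direction considered. The usual limit theorems for regression quantiles do not fill this gap. They require $p^3/n\to0$, up to logarithmic factors: see \citet{Welsh}, \citet{HS}, the review in \citet{HPTZ}, and the cubic condition in the recent work of \citet{JHS}. For bounded regressors, the design assumption of \citet{Ca} allows any $p=o(\sqrt n)$.

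The proof given here covers this whole range and rests on two observations. First, a bounded convex function is Lipschitz on a smaller ball. Hence the estimate that gives consistency also removes all irrelevant groups at once, with no case analysis. Second, an observation which is not interpolated has no local influence on the fit, while the fitted value of an interpolated observation is not locally influenced by the others. By Green's formula, the remainder terms of the score equation are then exactly orthogonal, and second moments replace chaining. The only probabilistic results we cite are the symmetrization and contraction inequalities and Lindeberg's theorem.

Several ingredients are borrowed. Localization by convexity is classical \citep{Pollard}, and contraction is applied to the quantile loss by \citet{BC}. The insensitivity of the fit to non-interpolated observations goes back to \citet{KB}; \citet{LZ} use it to compute degrees of freedom. Our integration by parts is a version, on the unit cube, of the second order Stein formula of \citet{Stein} and \citet{BZ}, which \citet{BK} combine with a vanishing ridge term to study robust M-estimators. What we have not seen elsewhere is the vanishing of the cross terms for regression quantiles, and the resulting Lemma \ref{L2}.

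The statement itself needs two corrections. The nonzero differences between successive groups must be bounded below, as the original proof tacitly assumes. Moreover, the announced Gaussian limit fails when two successive significant groups are equal, because the estimator fuses them. For generalized linear models of fixed dimension, such fusion is part of the oracle theorem of \citet{Via}.

Section \ref{S2} contains the model and the assumptions. Sections \ref{S3} and \ref{S4} state the results for fixed and divergent $p$. The proofs are in Section \ref{S5}.

\section{Model, notations and assumptions}\label{S2}

Consider the model
\[
Y_i=\X_i^t\beta^0+\eps_i,\qquad i=1,\dots,n,
\]
with deterministic $\X_i\in\R^r$. A parameter $\beta=(\beta_1,\dots,\beta_p)$ consists of $p$ groups of fixed size $d$, so that $r=pd$. The design, $p$ and $\beta^0$ may depend on $n$. Put $\A=\{j:\beta_j^0\ne0\}$ and $\Upsilon_n=n^{-1}\sum_i\X_i\X_i^t$. A subscript $\A$ restricts a vector or a matrix to the groups in $\A$.

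Fix $\tau\in(0,1)$ and $\gamma>0$. Let $\psi(y)=\tau-\ind_{y<0}$ and $\rho_\tau(y)=y\psi(y)$. Let $\tb$ minimize $G_n(\beta)=\sum_i\rho_\tau(Y_i-\X_i^t\beta)$, and let $\hb$ minimize
\[
Q_n(\beta)=G_n(\beta)+\mu_n^{(1)}\sum_{j=1}^p\frac{\|\beta_j\|}{\|\tb_j\|^\gamma}
+\mu_n^{(2)}\sum_{j=2}^p\frac{\|\beta_j-\beta_{j-1}\|}{\|\tb_j-\tb_{j-1}\|^\gamma}.
\]
Norms are Euclidean, $0/0=0$ and $1/0=\infty$. Any measurable choice of the minimizers is allowed. The set of selected groups is $\widehat\A_n=\{j:\hb_j\ne0\}$.

Limits are taken as $n\to\infty$. We write ``w.h.p.'' for ``with probability tending to one'', and $C$ for constants independent of $n$. The assumptions of \citet{Ca} are the following.

\begin{itemize}
\item[\bf(A1)] The $\eps_i$ are i.i.d., with distribution function $F$, density $f$ and $F(0)=\tau$. Near $0$, $f$ is positive and has a bounded derivative. We write $f_0=f(0)$.
\item[\bf(A2)] The eigenvalues of $\Upsilon_n$ lie in a fixed interval $[m_0,M_0]\subset(0,\infty)$.
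\item[\bf(A3)] $(p/n)^{1/2}\max_i\|\X_i\|\to0$.
\item[\bf(A4)] $p=O(n^c)$, with $0\le c<1$.
\item[\bf(A5)] For some $M>0$ and $\alpha>(c-1)/2$, we have $\|\beta_j^0\|\ge Mn^\alpha$ for all $j\in\A$.
\end{itemize}
Her assumption (A6), $d|\A|=O(|\A|)$, holds since $d$ is fixed. Her conditions on the tuning parameters are
\begin{equation}\label{tune}
\mu_n^{(m)}n^{(c-1)/2-\alpha\gamma}\to0,\qquad
\mu_n^{(m)}n^{(\gamma-1-c(1+\gamma))/2}\to\infty,\qquad m=1,2.
\end{equation}
The two missing conditions are:
\begin{itemize}
\item[\bf(B1)] $\|\beta_j^0-\beta_{j-1}^0\|\ge Mn^\alpha$ whenever $\beta_j^0\ne\beta_{j-1}^0$.
\item[\bf(B2)] For all large $n$, there is no $j$ with $\beta_{j-1}^0=\beta_j^0\ne0$.
\end{itemize}

\section{Case $c=0$}\label{S3}

Suppose that $p$ and $\beta^0$ are fixed and that $\Upsilon_n\to\Upsilon$. Then (A4), (A5) and (B1) hold automatically, with $c=\alpha=0$.

\begin{theorem}\label{T0}
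Assume (A1)--(A3), $n^{-1/2}\mu_n^{(m)}\to0$ and $n^{(\gamma-1)/2}\mu_n^{(m)}\to\infty$ for $m=1,2$. Then $\PP[\widehat\A_n=\A]\to1$. Moreover, $\sqrt n(\hb-\beta^0)_\A$ converges in law to $\mathcal N(0,\tau(1-\tau)f_0^{-2}\Upsilon_\A^{-1})$ if and only if (B2) holds.
\end{theorem}

This case needs no separate argument, because the results of the next section also hold for $c=0$.

\section{Case $c>0$}\label{S4}

We now let $p$ depend on $n$, and use the standardized quantities
\[
\theta=\sqrt n\,\Upsilon_n^{1/2}(\beta-\beta^0),\qquad
x_i=n^{-1/2}\Upsilon_n^{-1/2}\X_i,\qquad \kappa=\max_i\|x_i\|,
\]
\[
G(\theta)=G_n(\beta)-G_n(\beta^0)=\sum_i\big[\rho_\tau(\eps_i-x_i^t\theta)-\rho_\tau(\eps_i)\big],\qquad
Z=\sum_i\psi(\eps_i)x_i.
\]
Since $\sum_ix_ix_i^t$ is the identity matrix, for all $w\in\R^r$ and $a\in\R^n$,
\begin{equation}\label{iso}
\sum_i(x_i^tw)^2=\|w\|^2,\qquad \Big\|\sum_ia_ix_i\Big\|\le\|a\|,\qquad \sum_i\|x_i\|^2=r.
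\end{equation}
Call a deterministic radius $R=R_n$ \emph{admissible} if
\[
R/\sqrt r\to\infty\qquad\text{and}\qquad b\equiv2\kappa R\to0.
\]
Such radii exist under (A2) and (A3). The first lemma is all that is needed for selection consistency.

\begin{lemma}\label{L1}
Under (A1) and (A2), for every admissible $R$,
\[
\sup_{\|\theta\|\le2R}\big|G(\theta)-f_0\|\theta\|^2/2\big|=o_\PP(R^2).
\]
\end{lemma}

On the true model, the penalty will turn out to be a small linear function, up to an error $o(1)$. The second lemma gives asymptotic normality under such a perturbation.

\begin{lemma}\label{L2}
Assume (A1) and (A2), and let $R$ be admissible. Let a subspace $S\subseteq\R^r$, a unit vector $v\in S$, a vector $z$ and a number $\eta\ge0$ be deterministic, with $\|z\|\to0$ and $\eta\to0$. Suppose that, w.h.p., a random vector $\hth$ satisfies $\hth\in S$, $\|\hth\|\le R$ and
\[
G(\hth)+z^t\hth\le G(\theta)+z^t\theta+\eta\qquad\text{for all }\theta\in S\text{ with }\|\theta\|\le2R.
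\]
Then $f_0v^t\hth=v^tZ+o_\PP(1)$, and $v^t\hth$ converges in law to $\mathcal N(0,\tau(1-\tau)f_0^{-2})$.
\end{lemma}

The main result is the corrected form of Theorem 4.1 of \citet{Ca}.

\begin{theorem}\label{T1}
Assume (A1)--(A5), (B1) and \eqref{tune}. Then:

\noindent(i) $\PP[\widehat\A_n=\A]\to1$.

\noindent(ii) If (B2) holds, then for every deterministic sequence of unit vectors $u\in\R^{d|\A|}$,
\begin{equation}\label{clt}
\sqrt n\,(u^t\Upsilon_{n,\A}^{-1}u)^{-1/2}\,u^t(\hb-\beta^0)_\A
\overset{\mathcal L}{\longrightarrow}\mathcal N\big(0,\tau(1-\tau)f_0^{-2}\big).
\end{equation}
\end{theorem}

Neither of the added conditions can be removed.

\begin{proposition}\label{P1}
(i) Under (A1)--(A5), (B1) and \eqref{tune}, if (B2) fails, then \eqref{clt} fails for some sequence $u$.

\noindent(ii) There is a model satisfying (A1)--(A5), (B2) and \eqref{tune} for which $\PP[\widehat\A_n=\A]\to0$.
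\end{proposition}

\section{Proofs}\label{S5}

Throughout, $n$ is large enough.

\subsection{Proofs of the lemmas}

\noindent{\bf Proof of Lemma \ref{L1}.}
For $\|\theta\|\le2R$ we have $|x_i^t\theta|\le b$. For $|t|\le b$,
\[
\E[\rho_\tau(\eps_i-t)-\rho_\tau(\eps_i)]=\int_0^t(F(s)-\tau)\,ds=f_0t^2/2+O(bt^2).
\]
Hence $\E G(\theta)=f_0\|\theta\|^2/2+O(bR^2)$, uniformly on the ball.

The symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{LT} give the following bound. If the $\varphi_i$ are independent random $1$-Lipschitz functions vanishing at $0$, and $T\subset\R^n$ is bounded, then
\[
\E\sup_{t\in T}\Big|\sum_i\big(\varphi_i(t_i)-\E\varphi_i(t_i)\big)\Big|\le4\,\E\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|,
\]
where the $\sigma_i$ are independent uniform signs. Therefore
\[
\E\sup_{\|\theta\|\le2R}|G(\theta)-\E G(\theta)|\le8R\,\E\Big\|\sum_i\sigma_ix_i\Big\|\le8R\sqrt r=o(R^2).
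\]
\fin

We will use the following consequence, which we call \emph{localization}. Let $H$ be a random convex function with $H(0)=0$ and $H\ge G-o_\PP(R^2)$ uniformly on the sphere $\|\theta\|=R$. Then w.h.p.\ $H$ is positive on this sphere, and by convexity also outside it. So its minimizers over any set containing $0$ have norm less than $R$.

\medskip
\noindent{\bf Proof of Lemma \ref{L2}.}
The variable $v^tZ$ has variance $\tau(1-\tau)$, and its summands are independent, centred and bounded by $\kappa\to0$. By Lindeberg's theorem, it suffices to prove the expansion of $v^t\hth$. Projecting the $x_i$ and $z$ on $S$ increases neither $\kappa$ nor the dimension, so we may assume $S=\R^r$.

\step{Step 1: reduction to a unique minimizer.}
Fix a convex polytope $K$ lying between the centred balls of radii $R$ and $2R$. Let $\theta(z)$ be the unique minimizer over $K$ of
\[
G(\theta)+z^t\theta+R^{-3}\|\theta\|^2.
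\]
Put $H(\theta)=G(\theta)+z^t\theta$, $\nu=(\eta+1/R)^{1/2}$ and $\theta^\pm=\theta(z\mp\nu v)$. W.h.p.,
\[
H(\theta^\pm)\mp\nu v^t\theta^\pm\le H(\hth)\mp\nu v^t\hth+1/R\le H(\theta^\pm)\mp\nu v^t\hth+\nu^2,
\]
so that $v^t\theta^--\nu\le v^t\hth\le v^t\theta^++\nu$. As $\nu\to0$, it is enough to prove the expansion for $\theta=\theta(z)$, for every deterministic $z$ with $\|z\|\to0$. Write
\[
t_i=x_i^t\theta\in[-b,b],\qquad I_i=\ind_{\eps_i=t_i}.
\]

\step{Step 2: orthogonality.}
The $U_i=F(\eps_i)$ are independent and uniform on $[0,1]$. Fix $b_0>0$ such that $f$ is positive and Lipschitz on $[-2b_0,2b_0]$. Replace each $\eps_i$ by the nearest point of $[-b_0,b_0]$. This changes neither $Z$ nor $G$ on $K$, and it makes $\eps_i$ a Lipschitz function of $U_i$.

Then $\theta$ is a Lipschitz function of $(U_1,\dots,U_n)$; the size of the constant will play no role. Indeed, $\theta$ is continuous in $\eps$, by uniqueness and compactness. Given the signs ($-$, $0$ or $+$) of the residuals $\eps_i-t_i$ and the facets of $K$ containing $\theta$, it minimizes a fixed strictly convex quadratic under linear equality constraints, and so is affine in $\eps$. A continuous selection of finitely many affine maps is Lipschitz, as one sees by restricting it to segments.

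Let $\partial_i=\partial/\partial U_i$. Almost everywhere,
\begin{equation}\label{der}
\begin{array}{ll}
\partial_i\theta=0&\text{if }I_i=0,\\[2pt]
\partial_it_i=1/f(t_i)\ \text{ and }\ \partial_jt_i=0\ \text{ for }j\ne i\quad&\text{if }I_i=1.
\end{array}
\end{equation}
In the first case, a small change of $\eps_i$ changes the convex objective only by a constant near $\theta$. In the second case, the Lipschitz functions $t_i$ and $\eps_i$ have the same gradient almost everywhere on the set where they coincide.

Let $\Phi$ be Lipschitz on $[0,1]\times[-b,b]$, with $\Phi(0,\cdot)=\Phi(1,\cdot)=0$, and put $V_i=\Phi(U_i,t_i)$. For $i\ne j$, apply Green's formula, which extends to Lipschitz functions by mollification, on the square of the variables $(U_i,U_j)$:
\[
\iint\big(\partial_iV_i\,\partial_jV_j-\partial_jV_i\,\partial_iV_j\big)\,dU_i\,dU_j=\oint V_i\,dV_j=0.
\]
The boundary integral is zero because $V_i$ vanishes on two sides and $V_j$ on the other two. By \eqref{der}, $\partial_iV_j=0$ if $I_i=0$, and $\partial_jV_i=0$ if $I_i=1$. Hence
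\begin{equation}\label{orth}
\E[\partial_iV_i\,\partial_jV_j]=0\qquad(i\ne j).
\end{equation}

Denote $\partial_iV_i$ by $\xi_i$ when $\Phi(y,t)=\min(y,F(t))-\min(y,\tau)-y(F(t)-\tau)$, and by $\zeta_i$ when $\Phi(y,t)=y(1-y)t$. By \eqref{der}, $|\xi_i|\le C$ and
\begin{align}
\xi_i&=\ind_{\eps_i<t_i}-\ind_{\eps_i<0}-(F(t_i)-\tau)\qquad\text{if }I_i=0,\label{xi}\\
\zeta_i&=(1-2U_i)t_i+U_i(1-U_i)I_i/f(t_i).\label{zeta}
\end{align}
Thus $\xi_i^2+\zeta_i^2\le C(t_i^2+\ind_{|\eps_i|\le|t_i|})$.

Condition on $(U_j)_{j\ne i}$. By \eqref{der}, $t_i$ is nondecreasing in $U_i$, so $|t_i|$ attains its maximum $\bar t$ at $\eps_i=b_0$ or at $\eps_i=-b_0$. Each of these two values has a fixed positive probability. So, conditionally, $\PP[|\eps_i|\le|t_i|]\le C\bar t\le C\,\E|t_i|$. With \eqref{orth}, we obtain for every deterministic $a\in\R^n$
\begin{equation}\label{var}
\E\Big(\sum_ia_i\xi_i\Big)^2+\E\Big(\sum_ia_i\zeta_i\Big)^2\le C\sum_ia_i^2\,\E|t_i|.
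\end{equation}

\step{Step 3: the score equation.}
By localization, $\|\theta\|<R$ w.h.p. The pathwise relations below hold almost surely on this event, while expectations are taken over the whole space. Since $\theta$ is interior to $K$, there are $\psi_i\in[\tau-1,\tau]$, equal to $\psi(\eps_i-t_i)$ if $I_i=0$, such that $\sum_i\psi_ix_i=z+2R^{-3}\theta$. By \eqref{xi},
\[
\psi(\eps_i)-\psi_i=f_0t_i+\xi_i+O(I_i)+q_i,\qquad q_i\equiv F(t_i)-\tau-f_0t_i=O(t_i^2).
\]
Multiplying by $x_i$ and summing gives
\[
Z-f_0\theta=\sum_i\big(\xi_i+O(I_i)\big)x_i+W,\qquad W\equiv\sum_iq_ix_i+z+2R^{-3}\theta.
\]
If $I_i=1$, then $U_i=F(t_i)$ is close to $\tau$. So \eqref{zeta} gives $I_i\le C(\zeta_i-(1-2U_i)x_i^t\theta)$ for all $i$. For a deterministic $w$, with $a_i=x_i^tw$, it follows that
\begin{equation}\label{main}
|w^t(Z-f_0\theta)|\le T_1(w)+T_2(w)+|w^tW|,
\end{equation}
where
\[
T_1(w)=\Big|\sum_ia_i\xi_i\Big|+C\Big|\sum_i|a_i|\zeta_i\Big|,\qquad
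T_2(w)=CR\,\Big\|\sum_i|a_i|(1-2U_i)x_i\Big\|.
\]
Independent centred vectors $N_i$ with $\|N_i\|\le y_i$ satisfy $\E\|\sum_iN_i\|^4\le3(\sum_iy_i^2)^2$. This fact, \eqref{var} and \eqref{iso} give
\begin{equation}\label{mom}
\E T_1(w)^2\le C\sum_ia_i^2\,\E|t_i|,\qquad \E T_2(w)^4\le Cb^4\|w\|^4,\qquad \E(w^tZ)^4\le3\|w\|^4.
\end{equation}
In particular $T_1(v)+T_2(v)=o_\PP(1)$, since $|t_i|\le b$. By \eqref{main} and the definition of $W$, it remains to show that $\sum_j|x_j^tv|\,t_j^2=o_\PP(1)$.

\step{Step 4: the quadratic term.}
Put $g_j=(|x_j^tZ|+T_2(x_j))/f_0$ and $s_j=\max(|t_j|-g_j,0)$. Then $|t_j|\le g_j+s_j$ and $s_j\le b$. Taking $w=x_j$ in \eqref{main} gives $f_0s_j\le T_1(x_j)+|x_j^tW|$. By \eqref{iso}, $\sum_j(x_j^tW)^2=\|W\|^2\le C\sum_jt_j^4+o(1)$. Therefore
\[
\sum_js_j^2\le C\sum_jT_1(x_j)^2+C\sum_jg_j^4+Cb^2\sum_js_j^2+o(1).
\]
We have $\sum_j\|x_j\|^4\le\kappa^2r\le b^2$ and $\sum_it_i^2\le4R^2$. So \eqref{mom}, \eqref{iso} and the Cauchy--Schwarz inequality yield
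\[
\E\sum_jg_j^4\le Cb^2,\qquad \E\sum_jT_1(x_j)^2\le C\,\E\sum_i\|x_i\|^2|t_i|\le CbR.
\]
Since $b\to0$, we deduce $\sum_js_j^2=O_\PP(bR+1)$. Finally,
\[
\sum_j|x_j^tv|\,t_j^2\le2\Big(\sum_jg_j^4\Big)^{1/2}+2\kappa\sum_js_j^2=O_\PP(b+b^2+\kappa)=o_\PP(1).
\]
\fin

\subsection{Proofs of the theorems}

\noindent{\bf Proof of Theorem \ref{T1}.}
Write the penalty as $\sum_k\lambda_k\|D_k\beta\|$. Each of the $2p-1$ vectors $D_k\beta$ is a group or a difference of successive groups, and $\lambda_k=\mu_k\|D_k\tb\|^{-\gamma}$ with $\mu_k\in\{\mu_n^{(1)},\mu_n^{(2)}\}$. Note that
\[
\sum_k\|D_ky\|^2\le5\|y\|^2,\qquad \sum_k\|D_ky\|\le3\sum_j\|y_j\|.
\]
Call $k$ \emph{null} if $D_k\beta^0=0$. Let $P_0(\beta)$ be the sum of the null terms. For the other terms, $\|D_k\beta^0\|\ge h\equiv Mn^\alpha$, by (A5) and (B1).

Let $\mu=\max_m\mu_n^{(m)}$. By (A3)--(A5) and \eqref{tune}, the relations
\begin{equation}\label{delta}
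\delta\max_i\|\X_i\|\to0,\qquad \delta/h\to0,\qquad \mu h^{-\gamma}\delta\to0,\qquad
\frac{\min_m\mu_n^{(m)}\,\delta^{-\gamma}}{n\delta}\to\infty
\end{equation}
hold for $\delta=\sqrt{p/n}$. We choose $\delta$ with $\delta/\sqrt{p/n}\to\infty$ so slowly that they still hold. Then $R=\sqrt n\,\delta$ is admissible, and $\|\theta\|\le2R$ implies $\|\beta-\beta^0\|\le C\delta$.

\step{Step 1: the penalty.}
Localization applied to $G$ gives $\|\tb-\beta^0\|\le C\delta$ w.h.p. On this event, by \eqref{delta}:
\begin{itemize}
\item for null $k$, $\lambda_k\ge\Lambda$, where $\Lambda$ is deterministic and $\Lambda/(n\delta)\to\infty$;
\item for the other $k$, $\lambda_k\le C\mu h^{-\gamma}\le1/\delta\le n\delta$.
\end{itemize}
For a non-null $k$, put $a=D_k\beta^0$, $y=D_k(\beta-\beta^0)$ and $\widetilde y=D_k(\tb-\beta^0)$. Then
\[
\lambda_k=\mu_k\|a\|^{-\gamma}+O(\mu h^{-\gamma-1}\|\widetilde y\|),\qquad
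\|a+y\|-\|a\|=a^ty/\|a\|+O(\|y\|^2/h).
\]
Multiply these expansions and sum over the non-null $k$. The leading terms $\mu_k\|a\|^{-\gamma-1}a^ty$ add up to a deterministic linear form $z^t\theta$, with $\|z\|\le C\mu h^{-\gamma}\sqrt{p/n}\to0$. By the Cauchy--Schwarz inequality, w.h.p.\ and uniformly for $\|\theta\|\le2R$,
\begin{equation}\label{exp}
Q_n(\beta)-Q_n(\beta^0)=G(\theta)+z^t\theta+P_0(\beta)+O(\mu h^{-\gamma-1}\delta^2).
\end{equation}
The error bound is deterministic and tends to $0$ by \eqref{delta}. Let $\hth$ correspond to $\hb$. Since $P_0\ge0$, localization gives $\|\hth\|<R$ w.h.p. Hence $\|\hb-\beta^0\|\le C\delta<h$, and $\A\subseteq\widehat\A_n$.

\step{Step 2: claim (i).}
By Lemma \ref{L1}, w.h.p.\ $|G|\le CR^2$ on the ball of radius $2R$. Being convex, $G$ is then $CR$-Lipschitz on the ball of radius $R$. So $G_n$ is $Cn\delta$-Lipschitz near $\hb$. It follows that, w.h.p., for every $\beta^*$,
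\begin{equation}\label{rule}
P_0(\beta^*)\le P_0(\hb)-\Lambda\sum_j\|\beta_j^*-\hb_j\|\quad\Longrightarrow\quad\beta^*=\hb.
\end{equation}
Indeed, by convexity of the penalty, for small $s>0$,
\[
0\le Q_n\big(\hb+s(\beta^*-\hb)\big)-Q_n(\hb)\le s\,(Cn\delta+3n\delta-\Lambda)\sum_j\|\beta_j^*-\hb_j\|,
\]
and the factor in parentheses is negative.

Take $\beta^*=(\hb_\A,0)$. Passing from $\hb$ to $\beta^*$ cancels the terms in $\|\hb_j\|$, $j\notin\A$. Every other null term is cancelled or unchanged. Thus \eqref{rule} gives $\hb_{\A^c}=0$, which proves (i).

\step{Step 3: claim (ii).}
Let $S=\{\theta:\beta_{\A^c}=0\}$. Under (B2), $P_0$ vanishes on $S$. By (i) and \eqref{exp}, $\hth$ satisfies the hypotheses of Lemma \ref{L2}. Complete $\Upsilon_{n,\A}^{-1}u$ by zeros to a vector $\bar u\in\R^r$, and put $w=\Upsilon_n^{1/2}\bar u\in S$. Then
\[
\|w\|^2=u^t\Upsilon_{n,\A}^{-1}u,\qquad w^t\hth=\sqrt n\,u^t(\hb-\beta^0)_\A\quad\text{w.h.p.}
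\]
Lemma \ref{L2} with $v=w/\|w\|$ gives \eqref{clt}.
\fin

\noindent{\bf Proof of Theorem \ref{T0}.}
Apply Theorem \ref{T1} with $c=\alpha=0$, and the Cram\'er--Wold device. The necessity of (B2) follows from Proposition \ref{P1}(i).
\fin

\subsection{Proof that the added conditions are needed}

\noindent{\bf Proof of Proposition \ref{P1}.}
\textit{(i)} Along a subsequence of $n$, there is a smallest $j$ with $\beta_{j-1}^0=\beta_j^0\ne0$. The only null term involving group $j-1$ is then the one in $\|\beta_j-\beta_{j-1}\|$. Let $\beta^*$ be $\hb$ with group $j-1$ replaced by $\hb_j$. By \eqref{rule}, $\hb_{j-1}=\hb_j$ w.h.p. If $u$ is the normalized contrast between the first coordinates of these two groups, the left-hand side of \eqref{clt} is zero w.h.p.\ along the subsequence.

\medskip
\textit{(ii)} Take standard Gaussian errors, $\tau=1/2$, $d=\gamma=1$, $\alpha=0$, $c=1/20$ and
\[
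p=3+\lfloor n^{c}\rfloor,\qquad \mu_n^{(1)}=n^{1/10},\qquad \mu_n^{(2)}=n^{2/5},\qquad
\beta^0=(0,1,1+a,0,\dots,0),
\]
where $a=n^{-1/3}$. Let $\X_i/\sqrt p$ run cyclically through $e_1+e_2,e_2,e_3,\dots,e_p$, where $(e_j)$ is the canonical basis. Then (A1)--(A5), (B2) and \eqref{tune} hold.

Localization with $R=n^{1/20}$ gives $\|\tb-\beta^0\|=o_\PP(a)$. Lemma \ref{L2}, with $S=\R^r$ and $z=0$, gives $1/|\tb_1|=O_\PP(\sqrt n)$. So the coefficient of $|\beta_1|$ in $Q_n$ is $O_\PP(n^{3/5})$. Those of $|\beta_2|$, $|\beta_3|$, $|\beta_2-\beta_1|$ and $|\beta_4-\beta_3|$ are $O_\PP(n^{2/5})$. All five are $o_\PP(na)$. The coefficient of $|\beta_3-\beta_2|$ is $na\,k_n$, with $k_n=n^{1/15}(1+o_\PP(1))$.

Let $y\in\R^3$ be completed by zeros. Lemma \ref{L1}, with $R$ a multiple of $n^{1/6}$, gives uniformly on compact sets
\[
\frac{Q_n(\beta^0+ay)-Q_n(\beta^0)}{na^2}+k_n=J(y)+k_n|1+y_3-y_2|+o_\PP(1),
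\]
where $J(y)=f_0\big((y_1+y_2)^2+y_2^2+y_3^2\big)/2$. On the plane $y_2-y_3=1$, the unique minimizer of $J$ is $y^*=(-1/2,1/2,-1/2)$. By compactness, for a large constant $k$, the minimum of $J(y)+k|1+y_3-y_2|$ on the sphere $\|y-y^*\|=1/4$ exceeds $J(y^*)$. By convexity, w.h.p.\ every minimizer of $y\mapsto Q_n(\beta^0+ay)$ lies inside this sphere, and so has $y_1\ne0$. But if $\widehat\A_n=\A=\{2,3\}$, then $(\hb-\beta^0)/a$ is such a minimizer with $y_1=0$. Hence $\PP[\widehat\A_n=\A]\to0$.
\fin

\end{document}
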